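# Insertion–Deletion Samplers for Biological Sequences Contract Edit Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov processes that change a sequence by single substitutions, insertions and deletions are used to sample from sequence models, to describe evolution, and to construct Stein discrepancies. The convergence guarantee behind the kernelized Stein discrepancy for biological sequences (KSD-B) requires deletions to outpace insertions at every long sequence. This already fails for an autoregressive model of lag two. We prove that no tail condition is needed. Suppose only that the effect of a mutation depends weakly enough on distant letters; its dependence on nearby letters may be arbitrarily strong. Then every locally informed sampler contracts the edit-distance Wasserstein metric exponentially fast, satisfies a log-Sobolev inequality, and mixes from any sequence $X$ in time $\Theta(\log|X|)$. For models with a finite context window, mixing exhibits cutoff, and the relaxation time equals the mean sequence length up to constant factors. We deduce uniform Stein factors, and give one bounded kernel whose KSD-B characterizes Wasserstein convergence for all of these models. These results hold even across a phase transition: we show that the sampler for a two-letter Markov chain can break symmetry, which substitutions alone cannot do.

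## 1. Introduction

Proteins and genes vary in length, and so do samples from generative models of them. The natural way to move among such sequences is one substitution, insertion or deletion at a time. Processes of this kind describe molecular evolution (Thorne et al., 1991), drive generative models (Havasi et al., 2025), and sample from unnormalized posteriors. They also supply the Stein operator of the KSD-B (Amin et al., 2023). Each use raises the question of how quickly the process forgets where it started.

In Euclidean space there is a strong answer. Dissipative Langevin diffusions contract the Wasserstein metric (Eberle, 2016), and contraction lets Stein discrepancies control all Lipschitz functions (Gorham et al., 2019). Much less is known for sequences. Amin et al. (2023) prove convergence in total variation at a polynomial rate, assuming that deletions outpace insertions at every long sequence (their Assumption B.3). They verify this for profile hidden Markov models (HMMs) with Metropolis rates, and show that it fails for a lag-two autoregressive model (their Proposition B.5). The obstacle is that the drift of the length depends on the composition of the sequence, which is itself evolving.

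We prove contraction in edit distance for every distribution with fading memory. This class contains all autoregressive models with a bounded context window and positive probabilities. The proof has two parts. First, although inserting one letter may be favorable, inserting a long block is not. This gives a vector field that does the work of a Lyapunov function, and shows that long sequences eventually shrink. Second, the region in which two coupled sequences disagree is itself a sequence. It shrinks in proportion to its length but spreads at bounded speed, so it stays short and eventually disappears.

Sec. 2 sets up the problem. Sec. 3 states the main theorem. Sec. 4 constructs the vector field. Sec. 5 finds the sharp dependence on sequence length. Sec. 6 gives the consequences for Stein discrepancies. Sec. 7 exhibits the phase transition, and Sec. 8 concludes.

**Related Work** The closest work is Appendix B.2 of Amin et al. (2023), whose process and vector field formalism we use. The rates come from Zanella (2020), and Baum et al. (2023) use them for a related test. The context-free process of Thorne et al. (1991) is exactly solvable. Malyshev (1998) studied context-dependent processes as "random grammars", in particular small perturbations of context-free rates. The walk on prefixes of Sinclair & Jerrum (1989) applies to autoregressive models, but it edits only one end and so needs time at least linear in the initial length.

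At fixed length, fast mixing in one dimension is due to Holley & Stroock (1989) and Zegarliński (1990). Our cutoff proof shares with Lubetzky & Sly (2013) the idea of comparing with independent pieces. The curvature criterion of Salez (2024) does not apply directly, since our state space is infinite and our contraction has a prefactor. Toom (2004) found a non-ergodic one-dimensional process of variable length; unlike ours, it is irreversible and forbids some substitutions. Kanagawa et al. (2022) give Euclidean kernel Stein discrepancies that characterize Wasserstein convergence.

## 2. Background

**Edits** Let $\mathcal B$ be a finite alphabet and $S=\cup_{L\ge0}\mathcal B^L$. An *edit* $e=(U,x,y,V)$ takes $X_e=UxV$ to $Y_e=UyV$, where $x\ne y$ and each is a letter or the empty word $\emptyset$. Its reverse is $\bar e=(U,y,x,V)$. The edit distance $d(X,Y)$ is the least number of edits taking $X$ to $Y$, and $\mathcal W$ is the associated 1-Wasserstein metric. A *vector field* is a function on edits with $g(\bar e)=-g(e)$, for example $\nabla f(e)=f(Y_e)-f(X_e)$.

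**Edit Processes** Given rates $T(e)$, put
$$\mathcal Tg(X)=\sum_{e:X_e=X}T(e)g(e),\qquad \mathcal L=\mathcal T\nabla .$$
Let $P_t(X)$ be the law at time $t$ of the process with generator $\mathcal L$ started at $X$. The *locally informed process* for a positive distribution $p$ has rates
$$T(e)=\chi\big(p(Y_e)/p(X_e)\big),$$
where $\chi$ is positive and non-decreasing on $(0,\infty)$ and $\chi(t)=t\chi(1/t)$. This is the process of Amin et al. (2023). It is reversible: $Q(e)=p(X_e)T(e)$ equals $Q(\bar e)$.

**Measuring Convergence** Let $t_{\rm mix}(X,\epsilon)$ be the first time at which $P_t(X)$ is within $\epsilon$ of stationarity in total variation. The Dirichlet form is $\mathcal E(f)=\frac12\sum_eQ(e)\nabla f(e)^2$. The spectral gap $\gamma_p$ and log-Sobolev constant $\alpha_p$ are the largest numbers such that, for all $f\in L^2(p)$,
$$\gamma_p\operatorname{Var}_pf\le\mathcal E(f),\qquad \alpha_p\operatorname{Ent}_pf^2\le\mathcal E(f).$$
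Here $\operatorname{Ent}F=E[F\log F]-EF\log EF$.

**Memory** Pad every sequence on both sides with end symbols. Two edits are *$r$-close* if they have the same $x$ and $y$ and the same $r$ symbols on either side. For a function $F$ on edits, let $\operatorname{var}_rF$ be the supremum of $|F(e)-F(e')|$ over $r$-close pairs.

**Definition 2.1.** A bounded function $F$ on edits has *fading memory* if $\sum_{r\ge0}(r+1)\operatorname{var}_rF<\infty$. The memory is *rapidly fading* if $\sum_rr^j\operatorname{var}_rF<\infty$ for every $j$, and *at most $k$* if $\operatorname{var}_kF=0$. A positive function $p$ on $S$ has one of these properties if its mutation effect $s_p(e)=\log(p(Y_e)/p(X_e))$ does.

An autoregressive model with a bounded context window has finite memory if its conditional probabilities, including those of stopping, are positive. So does an energy-based model that sums a fixed function over sliding windows. An HMM with positive parameters has rapidly fading memory, because products of positive matrices contract exponentially. These classes are closed under products.

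Since $\chi(t)$ is non-decreasing and $\chi(t)/t$ is non-increasing, $\log\chi$ is 1-Lipschitz in $\log t$. So if $p$ has fading memory, the rates lie between two positive constants and satisfy $\operatorname{var}_rT\le C\operatorname{var}_rs_p$.

## 3. Contraction and Cutoff

In this section we state the main result.

**Theorem 3.1.** *Let $p$ be any distribution on $S$ with fading memory, and consider any locally informed process for $p$.*

*(a) There are $C,c>0$ such that, for all $X,Y\in S$ and $t\ge0$,*
$$\mathcal W(P_t(X),P_t(Y))\le Ce^{-ct}d(X,Y).\tag{1}$$

*(b) The log-Sobolev constant $\alpha_p$ is positive.*

*(c) For each $\epsilon\in(0,1)$, $t_{\rm mix}(X,\epsilon)=\Theta(\log|X|)$ as $|X|\to\infty$. If the memory is rapidly fading, there is cutoff:*
$$\lim_{|X|\to\infty}\frac{t_{\rm mix}(X,\epsilon)}{t_{\rm mix}(X,1-\epsilon)}=1 .$$

Part (a) says that the consequences of a single mutation die out exponentially fast, however long the sequence is and however far it is from equilibrium.

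Reversibility enters only in showing that long sequences shrink. For general rates, such as those of context-dependent models of evolution, shrinking is exactly what contraction requires (proof in Appx. A.3 and A.4).

**Theorem 3.2.** *Let the rates $T$ have fading memory and lie between two positive constants. Then (1) holds for some $C,c>0$ if and only if, for some $t_0>0$,*
$$\limsup_{|X|\to\infty}\frac{E_X|X_{t_0}|}{|X|}<1.\tag{2}$$
*In that case there is a unique stationary distribution, and Theorem 3.1(c) holds.*

## 4. A Vector Field in Place of a Tail Condition

In this section we verify (2) for locally informed processes. The quantity to control is the total weight of long insertions, as in the insertion method of Widom (1963).

**Assumption 4.1.** The distribution $p$ is positive, $|s_p|\le\Lambda<\infty$, and for some $m\geq1$,
$$\sum_{|W|=m}p(UWV)\le\tfrac12\,p(UV)\qquad\text{for all }U,V\in S.$$

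This assumption does not involve $\chi$, and for the models of interest it is automatic.

**Proposition 4.2.** *Assumption 4.1 holds for every distribution with fading memory. It also holds for every finite-state HMM for which $s_p$ is bounded.*

The second class includes profile HMMs whose permitted transitions and emissions all have positive probability.

**Theorem 4.3.** *Under Assumption 4.1 there is a bounded vector field $g$ with $\mathcal Tg(X)\ge|X|/2-m$. Moreover $\alpha_p>0$, and*
$$\|P_t(X)-p\|_{\rm TV}^2\le Ce^{-\alpha_pt}(|X|+1),\qquad E_X|X_t|\le Ce^{-\alpha_pt}|X|+C .$$

The proofs are in Appx. A.2. Proposition 4.2 and Theorems 4.3 and 3.2 together give Theorem 3.1.

## 5. Dependence on Sequence Length

The constants above depend on $p$. In this section we determine the relaxation time uniformly over models whose typical sequences are long.

Let $w$ be a positive function on $S$ with memory at most $k$ and $|s_w|\le\Lambda$. Let $p_L$ be its normalized restriction to $\mathcal B^L$. For any positive distribution $\pi$ on lengths, put $p(X)=\pi_{|X|}\,p_{|X|}(X)$. Let $\gamma_\pi$ and $\alpha_\pi$ be the spectral gap and log-Sobolev constant of $\pi$ for the form
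$$\mathcal E_\pi(F)=\sum_L\kappa_L(F_{L+1}-F_L)^2,\qquad \kappa_L=(L+1)\,\pi_L\,\chi(\pi_{L+1}/\pi_L).$$
This form describes a birth–death chain, for which both constants have explicit formulas up to universal factors (Miclo, 1999).

**Theorem 5.1.** *With $c,C>0$ depending only on $|\mathcal B|,k,\Lambda$ and $\chi$,*
$$c\min\{1,\gamma_\pi\}\le\gamma_p\le C\gamma_\pi,\qquad c\min\{1,\alpha_\pi\}\le\alpha_p\le C\alpha_\pi .$$

Thus the length distribution is the only possible bottleneck.

**Corollary 5.2.** *Let $p$ be a distribution with memory at most $k$ and $|s_p|\le\Lambda$, and put $\ell=1+E_p|X|$. With constants depending only on $|\mathcal B|,k,\Lambda$ and $\chi$,*
$$\gamma_p\asymp\alpha_p\asymp1/\ell,\qquad t_{\rm mix}(X,1/4)\le C\ell\log(2+|X|+\log\ell).$$

The proofs are in Appx. A.5. For example, scaling down the stopping probabilities of an autoregressive model sends $\ell\to\infty$ while $k$ and $\Lambda$ stay bounded.

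## 6. Detecting Convergence and Non-convergence

In this section we return to model evaluation. Define the vector field kernel
$$K(e,e')=\sum_{r\ge0}2^{-r}\big[\mathbb 1(e,e'\text{ are }r\text{-close})-\mathbb 1(\bar e,e'\text{ are }r\text{-close})\big].$$
It is bounded, does not depend on $p$, and is evaluated by reading outward from the two mutations until their contexts differ. With $\mathcal H_K$ its reproducing kernel Hilbert space, put
$$\text{KSD-B}(q)=\sup_{\|g\|_{\mathcal H_K}\le1}E_q\mathcal Tg.$$
Averaging $K$ over edits with the same endpoints gives the same discrepancy in the notation of Amin et al. (2023).

**Theorem 6.1.** *Let $p$ have fading memory, and let $q,q_1,q_2,\dots$ have finite mean length.*

*(a) There is a $C$ such that, for every $f$ that is 1-Lipschitz in edit distance, the Stein equation $\mathcal Lu=f-E_pf$ has a $C$-Lipschitz solution. Hence*
$$\mathcal W(q,p)\le C\sup_{u\ 1\text{-Lipschitz}}|E_q\mathcal Lu|.$$

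*(b) $\text{KSD-B}(q_n)\to0$ if and only if $\mathcal W(q_n,p)\to0$.*

The proof is in Appx. A.6. So the KSD-B vanishes in the limit exactly when the model matches the mean of every phenotype on which single mutations have bounded effect.

## 7. A Phase Transition

One might expect fast mixing to come from the letters first reaching local equilibrium, after which the length relaxes. In this section we show that this picture can be false.

Let $\mathcal B=\{0,1\}$, let $b(X)$ count the unequal adjacent pairs in $X$, and put $p(X)\propto a^{|X|}4^{-b(X)}$ with $0<a<4/5$. This is a symmetric Markov chain which, when it does not stop, repeats its last letter with probability $4/5$. Take $\chi(t)=\sqrt t$.

**Theorem 7.1.** *There is an absolute constant $C$ with the following property. For each $\delta\in(0,1/100)$ and all sufficiently small $a$, the process started at $0^L$ satisfies*
$$E[\text{number of ones in }X_t]\le\delta\,E|X_t|+C\qquad\text{for all }L\text{ and }t .$$

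The proof is in Appx. A.7. The proportion of ones stays near zero for as long as the expected length is large. From $1^L$, by symmetry, it stays near one. In particular, the initial composition is remembered if we let $L\to\infty$ and then $t\to\infty$. Yet the rates are positive, reversible and nearest-neighbor. With substitutions alone, such rates erase the initial composition at a speed independent of $L$ (Holley & Stroock, 1989).

## 8. Conclusion

Fading memory alone makes locally informed processes on sequences contractive, and this gives mixing bounds and Stein factors of the kind available in Euclidean space. Two limitations remain. Corollary 5.2 gives the sharp rate $1/\ell$ for variance and entropy, but we do not obtain that rate, or any control uniform in $\ell$, for the constants in (1). Also, the contraction theorem does not cover models whose memory does not fade, such as general profile HMMs or transformers with unrestricted attention.

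## A. Proofs

### A.1. Notation and Standard Facts

Positive constants $c,C$ may change from line to line. When the rates are bounded, $|X_t|+1$ is dominated by a linear birth process. Hence there is no explosion, $\sup_{s\le t}|X_s|$ has all moments, and Dynkin's formula applies to functions of polynomial growth.

We use the following facts. For (F1)–(F4) see Diaconis & Saloff-Coste (1996) and Bakry et al. (2014).

- **(F1)** $E_qF\le{\rm KL}(q\|p)+\log E_pe^F$.
- **(F2)** $\operatorname{Ent}f^2\le\operatorname{Ent}(f-Ef)^2+2\operatorname{Var}f$ (Rothaus).
- **(F3)** $\alpha_p\le\gamma_p$, and ${\rm KL}(P_t(X)\|p)\le e^{-\alpha_pt}\log(1/p(X))$.
- **(F4)** Changing the measure and the edge weights by bounded factors changes $\alpha$ and $\gamma$ by bounded factors.
- **(F5)** For independent $Z_i\ge0$ and $j\ge1$, $E(\sum Z_i)^j\le C_j[(\sum EZ_i)^j+\sum EZ_i^j]$ (Rosenthal, 1970).
- **(F6)** Let $\nu$ be a distribution on $\mathcal B^L$ whose single-site conditional probabilities are at least $e^{-\Lambda}/|\mathcal B|$ and depend only on sites within distance $k$. Then $\operatorname{Ent}_\nu f^2\le C\sum_e\nu(X_e)\nabla f(e)^2$, where the sum is over substitutions and $C$ depends only on $|\mathcal B|,k,\Lambda$.

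Fact (F6) is the one-dimensional log-Sobolev inequality (Zegarliński, 1990). In this form it follows from Chen et al. (2021): grouping sites in blocks of $k$ gives a uniformly positive Markov chain, whose correlations decay exponentially under every pinning.

### A.2. The Vector Field and the Log-Sobolev Inequality

**Proof of Proposition 4.2.** Suppose $p$ has fading memory, and put $\Delta=2\sum_r\operatorname{var}_rs_p$. Build a word $W$ from the outside in, alternately inserting its next letter from the left and from the right. When $j$ letters are present, the next insertion has at least $\lfloor j/2\rfloor$ of them on each side. It is therefore $\lfloor j/2\rfloor$-close to the same insertion performed between $U$ and $V$. Summing over $j$,
$$e^{-\Delta}\frac{p(W)}{p(\emptyset)}\le\frac{p(UWV)}{p(UV)}\le e^{\Delta}\frac{p(W)}{p(\emptyset)}.\tag{3}$$
Since $p(\mathcal B^m)\to0$, Assumption 4.1 follows.

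For an HMM with $n$ states, write $p(X)=u^\top M_{x_1}\cdots M_{x_L}v$ with non-negative entries, and put $M=\sum_{x\in\mathcal B}M_x$. Discard the states that lie on no terminating path, so that $M^m\to0$. Every positive entry of $M^m$ is also positive in $\sum_{j<n}M^j$. Hence $M^m\le\epsilon_m\sum_{j<n}M^j$ entrywise, with $\epsilon_m\to0$. As $s_p$ is bounded,
$$\sum_{|W|=m}p(UWV)\le\epsilon_m\sum_{|W|<n}p(UWV)\le C\epsilon_m\,p(UV).\qquad\square$$

**Proof of Theorem 4.3.** For every $U,V$ and every $W$ of length $m$, send $p(UWV)$ units of flow from $UWV$ to $UV$ by deleting the letters of $W$ from left to right. Let $g(e)$ be the net flow along $e$ divided by $Q(e)$. Then $g$ vanishes on substitutions, and on a deletion $e=(U,x,\emptyset,V)$,
$$g(e)=\frac1{T(e)}\sum_{\substack{|W|<m\\|W|+|V|\ge m-1}}\frac{p(UWxV)}{p(UxV)}.\tag{4}$$
This is bounded. The net flow out of $X$ is $p(X)\mathcal Tg(X)$, so
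$$\mathcal Tg(X)=(|X|-m+1)_+-\sum_{UV=X}\sum_{|W|=m}\frac{p(UWV)}{p(X)}\ge\frac{|X|}2-m .$$

We now use $g$ as Cattiaux et al. (2009) use a Lyapunov function. For finitely supported $f$, antisymmetry and Cauchy–Schwarz give
$$E_p[f^2\mathcal Tg]=-\tfrac12\sum_eQ(e)g(e)\nabla(f^2)(e)\le C\,\mathcal E(f)^{1/2}\big(E_p[(|X|+1)f^2]\big)^{1/2}.$$
Combining the last two displays,
$$E_p[|X|f^2]\le C\big(\mathcal E(f)+E_pf^2\big).\tag{5}$$
To extend (5) to all $f\in L^2(p)$, apply it to $f\psi_n$ with $\psi_n=\min\{1,(2-|X|/n)_+\}$. We have $\mathcal E(f\psi_n)\le2\mathcal E(f)+CE_pf^2/n$, so Fatou's lemma applies.

By (5), a sequence with bounded $L^2$ norm and bounded $\mathcal E$ has a subsequence converging in $L^2(p)$. If $\gamma_p$ were zero, such a limit would have variance one and $\mathcal E=0$. This is impossible because edits connect $S$. So $\gamma_p>0$.

If $E_pf^2=1$, then $f(X)^2\le1/p(X)\le e^{\Lambda|X|}/p(\emptyset)$. With (5) and homogeneity, this gives $\operatorname{Ent}_pf^2\le C(\mathcal E(f)+E_pf^2)$ for all $f$. Apply this to $f-E_pf$. Then (F2)ute and $\gamma_p>0$ give $\alpha_p>0$.

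By (F3), ${\rm KL}(P_t(X)\|p)\le Ce^{-\alpha_pt}(|X|+1)$, and Pinsker's inequality gives the total variation bound. Assumption 4.1 with $V=\emptyset$ gives $p(\mathcal B^{L+m})\le p(\mathcal B^L)/2$. So $E_pe^{\theta|X|}<\infty$ for some $\theta>0$, and (F1) with $F=\theta|X|$ bounds $E_X|X_t|$. $\square$

### A.3. Contraction

Let $c_0\le T\le C_0$ with $c_0>0$, and put $\delta_r=\operatorname{var}_rT$.

**The Coupling** We represent two sequences as $UAV$ and $UBV$, and call $A$ and $B$ the *cores*. The edits of $UAV$ are of three kinds:

- An edit *in $U$* substitutes or deletes a letter of $U$, or inserts just before one.
- An edit *in $V$* substitutes or deletes a letter of $V$, or inserts just after one.
- The remaining edits are those of the word $A$, including insertions at its ends.

Edits of the two cores occur separately, each at its own rate. An edit in $U$ or $V$ has a twin in the other sequence, and the two occur together at the smaller of their rates. The faster twin also occurs alone, at the difference of the rates.

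Suppose $r$ letters separate the letter concerned from the cores. Then the twins are $r$-close, so their rates differ by at most $\delta_r$. Before performing an unmatched edit, we move those $r+1$ letters into both cores. This preserves the representation, and each sequence evolves by $\mathcal L$.

Write $\mathcal G$ for the generator of the coupling. For each $r$, the unmatched edits have total rate at most $C\delta_r$, and they change each core by at most $r+2$ edits.

**Lemma A.1.** *If (2) holds, there is a Lipschitz function $h$ with $c|X|\le h(X)\le C(|X|+1)$ and $\mathcal Lh\le C-ch$.*

*Proof.* The coupling satisfies $\mathcal G(1+|A|+|B|)\le C(1+|A|+|B|)$. Sequences one edit apart can be represented with $|A|+|B|\le2$. So $X\mapsto E_X|X_t|$ is $3e^{Ct}$-Lipschitz. Put
$$h(X)=\int_0^{t_0}E_X|X_t|\,dt .$$
This is Lipschitz, which gives the upper bound. Each letter survives to time $t$ with probability at least $e^{-C_0t}$, which gives the lower bound. By the backward equation and (2),
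$$\mathcal Lh(X)=E_X|X_{t_0}|-|X|\le C-c|X|.\qquad\square$$

**Lemma A.2.** *Assume (2), and put $\Phi=1+h(A)+h(B)$. Then $\mathcal G\Phi\le C-c\Phi$, uniformly in $U$ and $V$. If the memory is rapidly fading, then $\mathcal G\Phi^j\le C_j-c\Phi^j$ for each integer $j\geq1$.*

*Proof.* Consider an edit of $A$ with $r$ letters between it and the nearer end of $A$. Its rate inside $UAV$ differs from its rate in the word $A$ alone by at most $\delta_r$. There are at most $4|\mathcal B|$ such edits for each $r$, and the same holds for $B$. Matched edits leave the cores unchanged. Since $h$ is Lipschitz,
$$\mathcal G\Phi\le\mathcal Lh(A)+\mathcal Lh(B)+C\sum_r(r+1)\delta_r\le C-c\Phi .$$
Under rapidly fading memory, the sum over transitions of the rate times $|\text{jump of }\Phi|^i$ is at most $C_i\Phi$. Taylor's formula then gives $\mathcal G\Phi^j\le j\Phi^{j-1}\mathcal G\Phi+C_j\Phi^{j-1}$, which proves the second claim. $\square$

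**Proof of the equivalence in Theorem 3.2.** If (1) holds, then $E_X|X_t|\le E_\emptyset|X_t|+Ce^{-ct}|X|$, which gives (2).

Conversely, assume (2). We argue as in Hairer & Mattingly (2011). Let $\tau$ be the first time at which both cores are empty. By Lemma A.2 there are $s\ge1$ and $D$ such that $E\Phi_s\le\Phi_0/2+D$.

If $\Phi_0<4D$, the cores have bounded length. While they do, the events that change them have bounded total rate, and each core letter is deleted at rate at least $c_0$. Hence $P(\tau\le s)\ge\rho$ for some $\rho>0$ that does not depend on $U$ or $V$.

Put $R=2D/\rho$ and $\tilde\Phi_t=(\Phi_t+R)\mathbb 1(\tau>t)$. Then
$$E\tilde\Phi_s\le\begin{cases}\tfrac34\Phi_0+R,&\Phi_0\ge4D,\\[2pt] \tfrac12\Phi_0+(1-\rho/2)R,&\Phi_0<4D.\end{cases}$$
Both bounds are at most $(1-c)(\Phi_0+R)$, since $\Phi_0\ge1$. The Markov property, with Lemma A.2 between multiples of $s$, gives $E\tilde\Phi_t\le Ce^{-ct}\Phi_0$.

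At time $\tau$ the sequences are equal, and we move them together afterwards. Before $\tau$, their edit distance is at most $|A|+|B|\le C\Phi$. This proves (1) when $d(X,Y)=1$. The triangle inequality along a shortest path gives the general case, as in Bubley & Dyer (1997). $\square$

By (1), $P_t$ is a strict contraction for large $t$ on the complete space of distributions with finite mean length. Its fixed point $p$ is stationary, and is the only stationary distribution because the process is irreducible. Since $d\ge1$ on distinct sequences,
$$\|P_t(X)-p\|_{\rm TV}\le\mathcal W(P_t(X),p)\le Ce^{-ct}(|X|+1).\tag{6}$$

### A.4. Mixing Time and Cutoff

Put $L=|X|$. The upper bound on the mixing time is (6). For the lower bound, $|X_t|$ stochastically dominates a binomial variable with parameters $L$ and $e^{-C_0t}$. At $t=(\log L)/(2C_0)$ this tends to infinity in probability, so the total variation distance from $p$ tends to one.

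Now assume rapidly fading memory. Fix $t$. For a word $W$, let $N(W)$ be the length at time $t$ of the process started at $W$, and let $\mu(W)=EN(W)$. No constant below depends on $t$.

**Lemma A.3.** *Let $W=W_1\cdots W_k$. For each $j$, one can couple $N(W)$ with independent variables $N(W_1),\dots,N(W_k)$ so that*
$$\Big\|N(W)-\sum_iN(W_i)\Big\|_{L^j}\le C_jk .$$
*Also, $\|N(W)\|_{L^j}\le C_j$ when $|W|\le1$.*

*Proof.* For $k=2$, use the coupling of Appx. A.3 with the second sequence replaced by the pair $(UB',B''V)$. The twin of an edit in $U$ belongs to the first word of the pair, and the twin of an edit in $V$ belongs to the second. The pair then evolves as two independent edit processes.

The proof of Lemma A.2 applies unchanged to $\Phi=1+h(A)+h(B')+h(B'')$. Starting with empty cores gives $\sup_tE\Phi_t^j\le C_j$, and the total lengths differ by at most $C\Phi_t$. Gluing $k-1$ such couplings gives the first claim. The second follows from Lemma A.2 with $U=V=\emptyset$ and $A=W$. $\square$

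In particular,
$$\Big|\mu(W)-\sum_i\mu(W_i)\Big|\le Ck,\qquad \mu(W')\le\mu(W)+C\ \text{ for every contiguous subword }W'\text{ of }W.\tag{7}$$

Fix an integer $j\ge8$ and put $n=\lceil L^{1/j}\rceil$.

**Lemma A.4.** *If $|W|\le L$, then $\|N(W)\|_{L^2}\le C_jn(\mu(W)+n)$.*

*Proof.* Split $W$ into at most $n$ nearly equal pieces, and repeat within each piece. After at most $j$ rounds, all pieces are single letters. If a piece $W'$ is split into the words $W'_i$, then Lemma A.3, (F5) and (7) give
$$EN(W')^j\le C_j\Big[(\mu(W)+n)^j+\sum_iEN(W'_i)^j\Big].$$
Each round has at most $L$ pieces. Hence $EN(W)^j\le C_jL(\mu(W)+n)^j$. Taking $j$th roots proves the lemma. $\square$

**Proof of cutoff.** The function $t\mapsto E_X|X_t|$ is continuous and at least $Le^{-C_0t}$. It starts at $L$ and tends to $E_p|X|$. For large $L$ it therefore equals $n^4$ at some time $t_*\ge c\log L$. We work at $t=t_*$.

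Cut $X$ from left to right, ending each piece as soon as its value of $\mu$ reaches $n$. By (7), every piece has $\mu\le n+C$, and there are $k=O(n^3)$ pieces. By Lemma A.4, the independent sum $\sum_iN(W_i)$ has variance $O(kn^4)=O(n^7)$. Its mean is $n^4+O(n^3)$, and it is within $O(n^3)$ of $N(X)$ in $L^1$. Thus $|X_{t_*}|/n^4\to1$ in probability, and $\|P_{t_*}(X)-p\|_{\rm TV}\to1$.

On the other hand, (6) and the Markov property give
$$\|P_{t_*+s}(X)-p\|_{\rm TV}\le Ce^{-cs}(n^4+1).$$
The distance to $p$ is non-increasing in time. So for fixed $\epsilon\in(0,1)$ and large $L$,
$$t_*\le t_{\rm mix}(X,\epsilon)\le t_*+C\log n\le(1+C/j)\,t_* ,$$
where $C$ does not depend on $j$. Since $j$ is arbitrary, this completes the proof of Theorem 3.2. $\square$

### A.5. Dependence on Sequence Length

Here all constants depend only on $|\mathcal B|,k,\Lambda$ and $\chi$.

**Proof of Theorem 5.1.** We condition on the length and use a two-scale argument in the style of Lu & Yau (1993).

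The normalizers of $w$ at consecutive lengths are within constant factors of each other. So $p_{L+1}(Y)\asymp p_L(X)$ whenever $X$ is obtained from $Y$ by one deletion. The function $(s,t)\mapsto s\chi(t/s)$ is symmetric, homogeneous of degree one, and non-decreasing in each argument. It follows that insertions and deletions contribute an amount comparable to $\sum_L\kappa_LD_L$ to $\mathcal E(f)$, where
$$D_L=E(f(Y)-f(X))^2 .$$
Here $Y\sim p_{L+1}$, and $X$ is $Y$ with a uniformly chosen letter deleted. Functions of the length alone now give both upper bounds.

For the lower bounds, put $H_L=\operatorname{Ent}_{p_L}f^2$ and $F_L=(E_{p_L}f^2)^{1/2}$. By (F6),
$$\sum_L\pi_LH_L+\sum_L\kappa_LD_L\le C\mathcal E(f).\tag{8}$$

The random word $X$ above has density
$$G(X)=\frac1{L+1}\sum_{\text{insertions }e\text{ at }X}\frac{p_{L+1}(Y_e)}{p_L(X)}$$
with respect to $p_L$. A substitution changes a bounded number of these terms, and each term is bounded. So it changes $G$ by at most $C/(L+1)$. Applying (F6) to $e^{\lambda G/2}$ gives
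$$\operatorname{Ent}_{p_L}e^{\lambda G}\le\frac{C\lambda^2}{L+1}E_{p_L}e^{\lambda G}.$$
Integrating this inequality (Herbst's argument) gives $\log E_{p_L}e^{\lambda(G-1)}\le C\lambda^2/(L+1)$ for all real $\lambda$.

Suppose $F_L>0$ and put $\nu=f^2p_L/F_L^2$. Using (F1) and optimizing over $\lambda$,
$$(E_\nu G-1)^2\le\frac{CH_L}{(L+1)F_L^2}.$$
Now $(Ef(X)^2)^{1/2}=F_L(E_\nu G)^{1/2}$. This is within $F_L|E_\nu G-1|$ of $F_L$, and within $D_L^{1/2}$ of $F_{L+1}$ by Minkowski's inequality. Therefore
$$(F_{L+1}-F_L)^2\le CD_L+\frac{CH_L}{L+1}.\tag{9}$$
If $F_L=0$, then (9) follows from Minkowski's inequality alone.

We may instead draw $X\sim p_L$ and make a uniformly chosen insertion. The mean of $(f(Y)-f(X))^2$ is again comparable to $D_L$. The density of $Y$ with respect to $p_{L+1}$ again has differences at most $C/(L+1)$. So (9) also holds with $H_{L+1}$ in place of $H_L$.

Use the version corresponding to the larger of $\pi_L$ and $\pi_{L+1}$. Since $\kappa_L/(L+1)\le\chi(1)\max\{\pi_L,\pi_{L+1}\}$, inequality (8) gives $\mathcal E_\pi(F)\le C\mathcal E(f)$. Hence
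$$\operatorname{Ent}_pf^2=\sum_L\pi_LH_L+\operatorname{Ent}_\pi F^2\le C(1+1/\alpha_\pi)\,\mathcal E(f).$$

For the gap, put $H_L=\operatorname{Var}_{p_L}f$ and $F_L=E_{p_L}f$ instead. Fact (F6) implies the corresponding Poincaré inequality. This gives (8), and also $\operatorname{Var}_{p_L}G\le C/(L+1)$. Cauchy–Schwarz applied to $\operatorname{Cov}_{p_L}(f,G)$ then gives (9). The rest is identical. $\square$

**Proof of Corollary 5.2.** Take $w=p$, and put $Z_L=\pi_L/\pi_0$. By (3), $Z_{L+L'}/(Z_LZ_{L'})$ lies in $[e^{-\Delta},e^\Delta]$, where $\Delta\le4k\Lambda$. Applying Fekete's lemma to $e^\Delta Z_L$ and to $e^{-\Delta}Z_L$ gives a number $\theta$ with
$$e^{-\Delta}\le Z_Le^{\theta L}\le e^\Delta .$$
Summability forces $\theta>0$, and $Z_L\ge e^{-\Lambda L}$ gives $\theta\le\Lambda$. So $\pi$ is within constant factors of a geometric law, $\ell\asymp1/\theta$, and $\kappa_L\asymp(L+1)\pi_L$. By (F4) we may take $\pi$ to be geometric. The function $F_L=L$ gives $\gamma_\pi\le C\theta$.

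For a lower bound on $\alpha_\pi$, let $z$ be exponential with rate $\theta$. Write $z=|\xi|^2/(2\theta)$, where $\xi$ is a standard Gaussian vector in $\mathbb R^2$. The Gaussian log-Sobolev inequality gives
$$\operatorname{Ent}\,u(z)^2\le\frac4\theta\,E[z\,u'(z)^2].$$
Let $u$ equal $F_L$ on $[L,L+\frac12]$ and be linear in between. The right side is then at most $C\mathcal E_\pi(F)/\theta$. With probability at least $1/2$, the fractional part of $z$ is at most $1/2$. Conditionally on this event, $\lfloor z\rfloor$ has law $\pi$. So the left side is at least $\frac12\operatorname{Ent}_\pi F^2$, and $\alpha_\pi\ge c\theta$.

Theorem 5.1 and $\alpha_p\le\gamma_p$ give the first claim. The second follows from (F3), Pinsker's inequality, and $\log(1/p(X))\le\Lambda|X|+\log(C\ell)$. $\square$

### A.6. The Stein Discrepancy

**Proof of Theorem 6.1.** For (a), put $u=\int_0^\infty(E_pf-P_tf)\,dt$. The integral converges by (6), and $u$ is $C$-Lipschitz by (1). The backward equation gives $\mathcal Lu=f-E_pf$. Kantorovich duality gives the bound on $\mathcal W$.

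For (b), note that $r$-closeness is an equivalence relation with finitely many classes. For a class $\Gamma$, put $\phi_\Gamma(e)=\mathbb 1_\Gamma(e)-\mathbb 1_\Gamma(\bar e)$. Then
$$K=\tfrac12\sum_r2^{-r}\sum_\Gamma\phi_\Gamma\otimes\phi_\Gamma .$$
So $K$ is a kernel, $K(e,e)=2$, and $\mathcal H_K$ contains every vector field of finite memory. Each $g$ in its unit ball satisfies $|\mathcal Tg(X)|\le C(|X|+1)$ and, by reversibility, $E_p\mathcal Tg=0$.

If $\mathcal W(q_n,p)\to0$, then $\sum_X|q_n(X)-p(X)|(|X|+1)\to0$ by Scheffé's lemma. Hence $\text{KSD-B}(q_n)\to0$.

Conversely, suppose $\text{KSD-B}(q_n)\to0$. Each ratio in (4) is a product of fewer than $m$ single-edit ratios at the same location. So the field in (4) has $\operatorname{var}_rg\to0$, and is a uniform limit of vector fields of finite memory. We may therefore choose $g_0\in\mathcal H_K$ and $C_1$ with
$$\mathcal Tg_0(X)+C_1\ge|X|/4 .$$
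Since $E_{q_n}\mathcal Tg_0\to0$, the sequence $(q_n)$ is tight.

For large $r$, the class of a given edit $e$ is $\{e\}$. Testing against $\phi_{\{e\}}$ shows that any limit point $q$ satisfies $q(X_e)T(e)=q(Y_e)T(\bar e)$. Thus $q=p$, and $q_n\to p$ pointwise.

Finally, the means of the non-negative function $\mathcal Tg_0+C_1$ under $q_n$ converge to its mean under $p$. So this function, and hence $|X|$, is uniformly integrable under $(q_n)$. Therefore $\mathcal W(q_n,p)\to0$. $\square$

### A.7. The Phase Transition

**Proof of Theorem 7.1.** All constants in this proof are absolute. Rescale time by multiplying every rate by $\sqrt a$. A letter is then deleted at rate 1 if it has an equal neighbor or is the whole word. Otherwise it is deleted at rate 4 in the interior and at rate 2 at an end. Every other edit has rate at most $\eta=4\sqrt a$.

**The Potential** Put $\varphi(1)=\varphi(2)=1$ and
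$$\frac{\varphi(z-1)}{\varphi(z)}=1+\frac3{2(z-1)}\qquad(z\ge3).$$
Then $\varphi$ is non-increasing, $\varphi(z)\ge2^{-z}$, and $\varphi(z)\asymp z^{-3/2}$. In particular,
$$\sum_z\varphi(z)<\infty,\qquad\sum_{0<i<z}\varphi(i)\varphi(z-i)\le C\varphi(z).\tag{10}$$

Let $\rho>0$ be a small constant, chosen below. For each non-empty set $F=\{i_1<\dots<i_n\}$ of positions holding ones, put
$$\omega(F)=\rho^{1-n}\prod_{j<n}\varphi(i_{j+1}-i_j).$$
Define $\Psi(X)=\sum_F\omega(F)$ and $\Psi^*(X)=\sum_F|F|\,\omega(F)$. The singletons show that $\Psi$ is at least the number of ones.

**Deletions** Assume $|X|\ge2$, and fix $F$. Deleting a member of $F$ removes its term from $\Psi$. Split $F$ into maximal runs of consecutive positions. Call a run of size one *sheltered* if a neighboring letter is a one. A run of size $s$ is hit at total rate at least $\max\{s,2\}$, except that a sheltered run is hit at rate 1.

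Deleting one of the $z-1$ letters in a gap $z=i_{j+1}-i_j$ multiplies $\omega(F)$ by $\varphi(z-1)/\varphi(z)$. This has no effect if $z=2$. Suppose $z\ge3$ and the gap contains $s$ ones. At most $3s$ of its letters have deletion rate 4, since each such letter is one of those ones or is adjacent to one. The gap therefore increases $\omega(F)$ at relative rate at most
$$\min\Big\{6,\ \frac32\Big(1+\frac{9s}{z-1}\Big)\Big\}.$$
Call the gap *crowded* if $z\le200s$. For a gap that is not crowded, this rate is at most $8/5$.

There is one fewer gap between runs than there are runs, and $\max\{s,2\}-8/5\ge s/5$. So deletions change $\omega(F)$ at relative rate at most
$$-\frac85-\frac{|F|}5+\#\{\text{sheltered runs}\}+5\,\#\{\text{crowded gaps}\}.$$

We charge the last two terms to larger sets.

- Adding a neighboring one to a sheltered run gives a set $F'$ with $\omega(F)\le\rho\,\omega(F')$. Each $F'$ arises in at most $2|F'|$ ways.
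- Adding all $s$ ones of a crowded gap gives a set $F'$ with $\omega(F)\le(2^{200}\rho)^s\omega(F')$, because $\varphi(z)\ge2^{-z}$. For each $s$, each $F'$ arises in at most $|F'|$ ways.

The two terms thus contribute at most $\big[2\rho+5\sum_{s\ge1}(2^{200}\rho)^s\big]\Psi^*$. Fix $\rho$ so that this is at most $\Psi^*/10$. Deletions then contribute at most $-\frac85\Psi-\frac1{10}\Psi^*+1$ to $\mathcal L\Psi$, where the constant covers the case $|X|\le1$.

**Other Edits** Substitutions and insertions never increase the weight of an existing set. They add terms only by creating a one. The new sets are that position alone and its unions with existing sets $F$. By (10), the weights of the unions with a given $F$, summed over all such edits, total at most $C\rho^{-1}|F|\,\omega(F)$. So these edits contribute at most $C\eta(|X|+1+\rho^{-1}\Psi^*)$. For small $\eta$ we conclude that
$$\mathcal L\Psi\le-\tfrac85\Psi+C\eta|X|+C .$$

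**Comparison with the Length** A letter whose deletion rate exceeds 1 is a one or is adjacent to one. Hence $\mathcal L|X|\ge-|X|-9\Psi$. Put $Z=\Psi-\delta|X|$, and take $a$ so small that $C\eta\le\delta/2$. Then
$$\mathcal LZ\le-\big(\tfrac85-9\delta\big)\Psi+\tfrac32\delta|X|+C\le-\tfrac32Z+C .$$

Apply Dynkin's formula to $e^{3t/2}Z(X_t)$, stopped when the length first exceeds a level, and let the level tend to infinity. Fatou's lemma applies because $Z\ge-\delta|X|$. Since $Z(0^L)\le0$, we obtain $EZ(X_t)\le C$ for all $t$. As $\Psi$ is at least the number of ones, the theorem follows. $\square$
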